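\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\qed}{\hfill$\blacksquare$}
\begin{document}

\title{Price-Indexed Disturbance Estimation Reduces Constrained Convex Control of Known Linear Systems to Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to track a reference in wind is to train a disturbance estimator by Reinforcement Learning (RL) and pass its output to a Model Predictive Controller (MPC). The closed-loop cost is generally nonconvex in the estimator. We show that learning becomes an online convex problem when the estimator takes as input the Lagrange multiplier, or price, of the MPC prediction equation in place of the state. We assume a known linear plant, a bounded convex cost, a compact convex constraint set that is robustly invariant with a margin, and bounded exogenous disturbances of unknown law. Regret against the best causal controller, which obeys the same constraints but may be nonlinear and knows the law, is at most a constant plus the regret of a regression problem formed along the learner's own trajectory. Suppose that an affine class with $d$ parameters contains an ideal estimator, which encodes the convex conjugate of the optimal value function. Then a temporal-difference recursion has regret $O(\sqrt T)$. For costs strongly convex in the state it has regret $O(d\log T)$, and this order is optimal. With $n$ states, it solves $O(n^2\log T)$ convex programs per step and never violates the constraints. It needs no exploration, distribution-mismatch bound or Bellman closure. When the exogenous measurement takes finitely many values, a grid estimator of size exponential in $n$ removes the hypothesis on the class. It has sublinear regret for every law, and it also attains the optimal worst-case disturbance gain up to a sublinear additive term.
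\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ccurate} tracking in wind usually combines a learned model of the disturbance with a predictive controller that enforces the constraints \cite{torrente}. Wang and Boyle \cite{wb} go a step further. In their ConsDRED-SMPC framework the disturbance estimate is the action of an RL agent, so it is trained for the tracking cost that it produces.

This design raises two questions. Can a convex MPC that receives only a point estimate match the optimal stochastic controller? If so, can the estimate be learned efficiently, with a global guarantee, while the system runs safely?

The second question is the harder one. The $O(1/\sqrt T)$ global rate stated in \cite{wb} adapts the analysis of \cite{crpo}. That analysis concerns randomized policies, and it passes from the learner's distribution to the optimal one through a bounded density ratio. For a deterministic actor under bounded disturbances, such a ratio need not exist. In general Markov decision processes, knowing that the optimal value function is linear in given features does not suffice either \cite{weisz,kane}.

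We answer both questions for known linear plants with convex costs, without using the theorems of \cite{wb}. The method combines a \textbf{Pr}ice-\textbf{I}ndexed \textbf{D}isturbance \textbf{E}stimator with an MPC (PrIDE-MPC):
\begin{enumerate}
\item Disturbance estimator: its inputs are the exogenous measurement and the price that the MPC puts on the next state. It is trained on the difference between that price and the marginal cost found one step later.
\item Trajectory tracker: it solves the MPC through its dual, queries the estimator at each trial price, and applies a weighted average of the trial inputs.
\end{enumerate}
The analysis compares the learner with a virtual state, the one at which the optimal value function has the slope that the learner is currently using. This state is a function of the learner's own price, so only the learner's own data are needed.

Our contributions, under the assumptions of Section III, are as follows:
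\begin{itemize}
\item[1)] A reduction. Regret against all admissible causal controllers is at most a constant plus the regret of any online learner on explicit convex losses (\textit{Theorems 1} and \textit{2}).
\item[2)] Global rates. If an affine class with $d$ parameters contains an ideal estimator (\textit{Definition 2}), the regret is $O(\sqrt T)$, and it is $O(d\log T)$ for costs strongly convex in the state (\textit{Theorem 3}). The constants have no explicit dependence on $n$. The order $d\log T$ is optimal for $T\ge d^2$ (\textit{Proposition 5}).
\item[3)] Guarantees with no hypothesis on the class. For finitely many measurement values, one grid estimator has sublinear regret for every law (\textit{Theorem 4}). It is also minimax, up to a sublinear term, for every bounded supply rate (\textit{Theorem 5}). Its size and rate deteriorate with $n$.
\end{itemize}

\begin{table}[t]
\centering
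\caption{Comparison of Global Guarantees}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & Benchmark & Constraints & Main requirement\\
\midrule
Neural CRPO \cite{crpo} & optimal policy & in expectation & bounded distribution mismatch\\
Online control \cite{ahs} & linear controllers & none & known linear plant\\
Safe online control \cite{ldl} & safe linear controllers & hard & known linear plant\\
Dual dynamic programming \cite{sddp,lan} & optimal policy & hard & known law; iteration bound exponential in $n$\\
\textit{Theorem 3} & optimal policy & hard & known linear plant; ideal estimator in the class\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivation and Related Work}
\subsection{Estimation for Predictive Control}
An MPC with a wrong model can be made optimal by modifying its cost, and RL can tune it under robust constraints \cite{gz,zg}. The resulting parameter search is local. For two-stage linear programs, \cite{hdm} shows that one well-chosen scenario can reproduce the optimal decision. The calibration tests that matter to a predictive controller are studied in \cite{preciado}. Our concern is how to learn a point estimate that is optimal over many stages in closed loop.

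\subsection{Reinforcement Learning with Function Approximation}
Global guarantees typically assume bounded distribution mismatch \cite{aklm,crpo}, or closure of the function class under Bellman updates together with exploration \cite{jin}. Linearity of the optimal value alone admits exponential query lower bounds \cite{weisz} and computational hardness \cite{kane}. Those results concern general processes and a different representation, so they do not conflict with ours. For continuous actions, the global bound of \cite{gao} assumes convexity of the accumulated advantage. The linear convergence in \cite{rsz} needs a condition such as a short horizon or strong discounting.

Learning the slope of the value function is an old idea, used in dual heuristic programming \cite{werbos} and in the SHAPE algorithm \cite{shape}. With a greedy policy and function approximation, such methods can diverge \cite{fairbank}. They represent the slope as a function of the state, whereas we represent the inverse map.

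\subsection{Convex Control under Disturbances}
Disturbance feedback makes online control convex. It gives polylogarithmic regret against linear controllers \cite{ahs}, $\tilde O(\sqrt T)$ regret against safe linear controllers \cite{ldl}, and guarantees against wide networks of the disturbance history \cite{cmlh}. Stochastic dual dynamic programming \cite{sddp} and its Fenchel dual \cite{dualsddp} reach the true optimum by accumulating cuts for a known law. Table~\ref{tab} summarizes the comparison.

Several of our tools are known. Conjugation of Lyapunov functions underlies the inverse-matrix substitution in linear matrix inequalities \cite{lmi} and its nonquadratic extension \cite{goebel}. Forecasts tested against functions of themselves come from defensive forecasting and calibration \cite{vovk,fh}. The balanced plans below are accuracy certificates \cite{nor}, also called solutions of expected variational inequalities \cite{evi}. Reduction to online regression follows the pattern of \cite{fr}. The parameter recursion is a variant of the online Newton step \cite{hak}, interleaved as in \cite{wo}. To our knowledge, the inequality that connects these tools to closed-loop cost, \textit{Theorem 1}, is new.

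\section{Problem Formulation}
\subsection{Dynamic Model}
As in the controller design of \cite{wb}, we use a linear model,
\begin{equation}
x_{t+1}=m_t+w_t,\qquad m_t=Ax_t+Bu_t,\qquad w_t\in\W\subset\mathbb R^n ,
\end{equation}
where $A$ and $B$ are known and $0\in\W$. Before choosing $u_t$, the controller observes $x_t$ and a measurement $e_t$ in a Borel space $\mathcal E$. The measurement may contain wind readings, their history and the reference. The controller must keep $(x_t,u_t)$ in a compact convex set $\Z$, and it pays the known cost $\ell_t=\ell(x_t,u_t,e_t)$.

Let $|\cdot|$ be the Euclidean norm and $\Ball$ its closed unit ball. Let $\X$ be the projection of $\Z$ on the state, with $x_1\in\X$, and put
\[
\M=\{Ax+Bu:(x,u)\in\Z\},\qquad \M_r=\M+r\Ball .
\]

\subsection{Constrained Decision Process}
We use the following assumptions.

\textit{Assumption 1}: $\M_r+\W\subseteq\X$ for a known $r>0$.

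\textit{Assumption 2}: The cost $\ell:\Z\times\mathcal E\to[0,1]$ is Borel and continuous in $(x,u)$. For a known $\mu\ge0$, the function $\ell(x,u,e)-\frac\mu2|x|^2$ is convex in $(x,u)$.

\textit{Assumption 3}: Given everything observed or chosen up to time $t$, the pair $(w_t,e_{t+1})$ has law $\mathcal Q(\cdot\mid e_t)$, where the kernel $\mathcal Q$ is unknown.

The disturbance may have nonzero mean, be discrete or lie in a subspace. No mixing is required. A scaled quadratic tracking cost with positive definite weights satisfies \textit{Assumption 2} with $\mu>0$.

A controller is \emph{admissible} if it is causal and keeps $(x_t,u_t)\in\Z$. Fix $T\ge2$. Let $J_T^*$ be the infimum of $\E\sum_{t=1}^T\ell_t$ over admissible controllers, which may be randomized and may know $\mathcal Q$. The regret is
\[
\Reg_T=\E\sum_{t=1}^T\ell_t-J_T^* .
\]

\textit{Proposition 1 (Recursive Feasibility)}: Under \textit{Assumption 1}, let $x_t\in\X$, and let $u_t$ be a convex combination of inputs $u$ with $(x_t,u)\in\Z$. Then $(x_t,u_t)\in\Z$ and $x_{t+1}+r\Ball\subseteq\X$.

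\textit{Proof}: The first claim follows from convexity of $\Z$. Hence $m_t\in\M$, and \textit{Assumption 1} gives the second. \qed

Let $D$ be the diameter of $\X$, and fix a bound $R\ge D$ on the estimates. We use the constants
\begin{equation}
H=\frac Dr,\qquad \Lambda=\frac Hr,\qquad \Gamma=D+R,\qquad P=\frac{3H\Lambda\Gamma}{r}=\frac{3H^4\Gamma}{D^2}.
\label{const}
\end{equation}
Since $\M_r\subseteq\X$, the set $\M$ has diameter at most $D-2r$. In particular $H\ge2$, $\Gamma/r\ge2$ and $\Lambda\Gamma\ge H^2$. All minimizers and subgradients below are fixed Borel selections.

\section{PrIDE-MPC}
\subsection{Price-Indexed Estimation}
Given an estimate $\hat w\in\mathbb R^n$, the MPC is
\begin{equation}
\min_{u,y}\ \ell(x,u,e)+V(y,e)\quad\text{s.t.}\quad (x,u)\in\Z,\quad y=Ax+Bu+\hat w .
\label{mpc}
\end{equation}
The tail cost $V(\cdot,e)$ is any proper closed convex function with domain in $\X$, jointly Borel with $e$. It may be the cost-to-go of a nominal MPC, or of a stochastic MPC with affine disturbance feedback \cite{zo}.

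We call the multiplier $\lambda$ of the last equation in \eqref{mpc} the \emph{price}. At a given price the Lagrangian splits into two convex programs:
\begin{align}
\mathcal H(x,\lambda,e)&=\min_{u:(x,u)\in\Z}\ \ell(x,u,e)+\lambda^\top(Ax+Bu),\label{ham}\\
y(\lambda,e)&\in\arg\min_y\ V(y,e)-\lambda^\top y .
\end{align}
Partial minimization preserves convexity, so $\mathcal H(\cdot,\lambda,e)$ is $\mu$-strongly convex on $\X$. For fixed $(x,e)$, let $u(\lambda)$ attain \eqref{ham} and put $m(\lambda)=Ax+Bu(\lambda)$. If $x$ is interior to $\X$, let $p(\lambda)\in\partial_x\mathcal H(x,\lambda,e)$. This is the multiplier of the initial condition. It equals $\nabla_x\ell+A^\top\lambda$ when $\ell$ is smooth and no constraint is active.

An \emph{estimator} is a Borel map $F:\Lambda\Ball\times\mathcal E\to R\Ball$. It defines a target for $m(\lambda)$:
\begin{equation}
z(\lambda)=\begin{cases}y(\lambda,e)-F(\lambda,e),&|\lambda|\le\Lambda,\\ \text{a maximizer of }\lambda^\top z\text{ over }z\in\M_r,&|\lambda|>\Lambda .\end{cases}
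\label{target}
\end{equation}
Always $|m(\lambda)-z(\lambda)|\le\Gamma$. The second case is a safeguard against large prices, and it satisfies
\begin{equation}
\lambda^\top(z(\lambda)-m)\ge r|\lambda|\ge H\qquad(m\in\M,\ |\lambda|>\Lambda).
\label{guard}
\end{equation}

\subsection{Control Parameterization}
If $m(\lambda)=z(\lambda)$ and $|\lambda|\le\Lambda$, then $u(\lambda)$ solves \eqref{mpc} with $\hat w=F(\lambda,e)$. Such a price may be hard to find, or may not exist. An averaged condition is enough.

\textit{Definition 1}: A \emph{balanced plan} for $(x,e,F)$ is a finite list of prices $\lambda^k$, with weights $\omega^k\ge0$ summing to one, such that
\begin{equation}
\sum_k\omega^k(p-\lambda^k)^\top(m^k-z^k)\le\frac1T\qquad\text{for all }p\in P\Ball .
\label{bal}
\end{equation}
A superscript $k$ on $u,m,y,z,p$ denotes evaluation at $\lambda^k$.

\textit{Proposition 2 (Computation)}: Let \textit{Assumptions 1--2} hold, and let $x\in\X$. For every estimator, a balanced plan can be found from $O(n^2\log(P\Gamma T))$ evaluations of \eqref{ham} and \eqref{target}, followed by one convex program for the weights. Every balanced plan satisfies
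\begin{equation}
\sum_k\omega^k|\lambda^k|\le\frac{2\Lambda\Gamma}r,\qquad\text{and}\qquad\Big|\sum_k\omega^kp^k\Big|\le P\quad\text{if }x+r\Ball\subseteq\X .
\label{bounds}
\end{equation}

\textit{Proof}: Run the central-cut ellipsoid method from $P\Ball$, or bisection if $n=1$. At a center outside $P\Ball$, use a cut that keeps $P\Ball$. At a center $\lambda^k\in P\Ball$, compute $v^k=m^k-z^k$. If $v^k=0$, this price alone is a balanced plan. Otherwise keep the half-space $\{p:(p-\lambda^k)^\top v^k\ge0\}$. Each step multiplies the volume by at most $\exp(-1/(2n+2))$ \cite{gls}.

Put $a=1/(2P\Gamma T)$ and run more than $2n(n+1)\log(1/a)$ steps. Suppose that some $p\in P\Ball$ has $(p-\lambda^k)^\top v^k\ge1/T$ for all $k$. Then the ball $(1-a)p+aP\Ball$ survives every cut. Its relative volume is $a^n$, a contradiction. Thus $\max_{p\in P\Ball}\min_k(p-\lambda^k)^\top v^k\le1/T$, and the minimax theorem gives weights satisfying \eqref{bal}. They are found by minimizing $P|\sum_k\omega^kv^k|-\sum_k\omega^k\lambda^{k\top}v^k$ over the simplex.

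For the bounds, take $p=0$ in \eqref{bal}. The term $\lambda^{k\top}(z^k-m^k)$ is at least $-\Lambda\Gamma$ if $|\lambda^k|\le\Lambda$, and at least $r|\lambda^k|$ otherwise. Hence
\[
\sum_k\omega^k|\lambda^k|\le\Lambda+\frac{1+\Lambda\Gamma}r\le\frac{2\Lambda\Gamma}r .
\]
The function $\mathcal H(\cdot,\lambda,e)$ varies by at most $1+D|\lambda|$ on $\X$. If $x+r\Ball\subseteq\X$, the subgradient inequality gives $r|p^k|\le1+D|\lambda^k|$. The weighted average of $|p^k|$ is therefore at most $(1+2H\Lambda\Gamma)/r\le P$. \qed

\subsection{The Whole Framework}
Algorithm~\ref{alg} applies the averaged input. One step later it compares each trial price $\lambda_t^k$ with the averaged marginal cost $p_{t+1}$. Let $I_t=\{k:|\lambda_t^k|\le\Lambda\}$. The loss of an estimator $F$ is
\begin{equation}
L_t(F)=\sum_{k\in I_t}\omega_t^k\Big[\frac\mu2\big|m_t+F(\lambda_t^k,e_t)-y_t^k\big|^2-(p_{t+1}-\lambda_t^k)^\top F(\lambda_t^k,e_t)\Big].
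\label{loss}
\end{equation}
It is linear in $F$ when $\mu=0$. When $\mu>0$ it is, up to a constant, a weighted least-squares loss with labels $y_t^k-m_t+(p_{t+1}-\lambda_t^k)/\mu$. The \emph{regression regret} against $F$ is
\[
\Est_T(F)=\sum_{t=1}^{T-1}\big[L_t(F_t)-L_t(F)\big].
\]

\begin{algorithm}[t]
\caption{PrIDE-MPC}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose an estimator $F_1$
\FOR{$t=1,\dots,T$}
\STATE Observe $(x_t,e_t)$ and compute a balanced plan $(\lambda_t^k,\omega_t^k)_k$ for $(x_t,e_t,F_t)$
\STATE Apply $u_t=\sum_k\omega_t^ku_t^k$, so that $m_t=\sum_k\omega_t^km_t^k$
\STATE If $t\ge2$, set $p_t=\sum_k\omega_t^kp_t^k$ and form $L_{t-1}$
\STATE Choose $F_{t+1}$ using $L_1,\dots,L_{t-1}$, for example by \eqref{update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \textit{Proposition 1}, the algorithm is well defined and satisfies the constraints whatever estimators it uses.

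Our main instance is an \emph{affine class} of estimators
\[
F_\theta(\lambda,e)=\bar F(\lambda,e)+\Phi(\lambda,e)\theta,\qquad\theta\in\Theta .
\]
Here $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most $\rho$, where $\rho>0$, and $\Phi$ has operator norm at most one. The features $\Phi$ may be the fixed hidden layers of a network. Put $g_t=\nabla_\theta L_t(F_\theta)|_{\theta=\theta_t}$ and $Q_t=\sum_{k\in I_t}\omega_t^k\Phi(\lambda_t^k,e_t)^\top\Phi(\lambda_t^k,e_t)$. Start from any $\theta_1,\theta_2\in\Theta$ and $\Sigma_{-1}=\Sigma_0=\kappa I$. Set $F_t=F_{\theta_t}$, where
\begin{equation}
\Sigma_t=\Sigma_{t-2}+\mu Q_t,\qquad\theta_{t+2}=\arg\min_{\theta\in\Theta}\ g_t^\top\theta+\tfrac12\|\theta-\theta_t\|_{\Sigma_t}^2 .
\label{update}
\end{equation}
Odd and even times use separate copies because $L_t$ becomes known only after $F_{t+1}$ has been used. For $\mu=0$, the update is a projected gradient step driven by the temporal differences $p_{t+1}-\lambda_t^k$.

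\section{Properties of PrIDE-MPC}
\subsection{Convergence Analysis}
For a bounded function $h$ on $\M_r\times\mathcal E$, define
\[
\mathcal Th(x,e)=\inf_{u:(x,u)\in\Z}\ \ell(x,u,e)+h(Ax+Bu,e),\qquad
\mathcal Bh(m,e)=\int\mathcal Th(m+w,e')\,\mathcal Q(dw,de'\mid e).
\]

\textit{Definition 2}: An estimator $F$ \emph{$\varepsilon$-represents} $h:\M_r\times\mathcal E\to[0,H]$ if, for all $|\lambda|\le\Lambda$ and all $e$, the point $\xi=y(\lambda,e)-F(\lambda,e)$ lies in $\M_r$ and
\begin{equation}
h(\xi,e)-\lambda^\top\xi\le h(m,e)-\lambda^\top m+\varepsilon\qquad\text{for all }m\in\M .
\label{rep}
\end{equation}
It is \emph{$\varepsilon$-ideal} if it $\varepsilon$-represents a Borel $h$ that solves the average-cost Bellman equation to accuracy $\varepsilon$. That is, for some Borel function $c$,
\begin{equation}
|\mathcal Bh(m,e)-h(m,e)-c(e)|\le\varepsilon\qquad\text{on }\M_r\times\mathcal E .
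\label{bell}
\end{equation}
A $0$-ideal estimator is called \emph{ideal}.

Condition \eqref{rep} holds with $\varepsilon=0$ if $\xi$ is a subgradient at $\lambda$ of the convex conjugate of $h$. In that case $F$ is the displacement between a point where $V$ has slope $\lambda$ and a point where $h$ has that slope. This is a form of certainty equivalence. If $F$ is ideal and $m(\lambda)=z(\lambda)$, then adding \eqref{ham} and \eqref{rep} shows that $u(\lambda)$ attains $\mathcal Th$.

For Section V-B we also need a worst-case operator. Given a bounded supply rate $s:\W\times\mathcal E\to\mathbb R$ and a function $h$ that does not depend on $e$, put
\[
\mathcal B_sh(m)=\sup_{w\in\W,\,e'\in\mathcal E}\ \big[\mathcal Th(m+w,e')-s(w,e')\big].
\]

\textit{Proposition 3 (Existence)}: Let \textit{Assumptions 1--2} hold. For every kernel $\mathcal Q$ and every $\varepsilon>0$, inequality \eqref{bell} has a solution $h$ with values in $[0,H]$ that is $(\mu/2)$-strongly convex in $m$. In particular, an $\varepsilon$-ideal estimator exists. Such a solution also exists with $\mathcal B_s$ in place of $\mathcal B$, with $h$ independent of $e$ and $c$ constant.

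\textit{Proof}: Let $\mathcal C$ be the set of bounded Borel functions $h$ such that each $h(\cdot,e)$ is convex and varies by at most $H$ on $\M_r$. It is complete in the supremum norm. Its members are continuous in $m$ on $\M$, which lies in the interior of $\M_r$. Hence $\mathcal Th$ is Borel by the measurable maximum theorem.

Let $h\in\mathcal C$ and $m,m'\in\M$. Since $|m-m'|\le(H-1)r$, the point $m''=m+(m-m')/(H-1)$ lies in $\M_r$. We have $m=(1-1/H)m''+m'/H$, so convexity gives
\[
h(m,e)-h(m',e)\le(1-1/H)\big(h(m'',e)-h(m',e)\big)\le H-1 .
\]
As $\ell\in[0,1]$, the function $\mathcal Th(\cdot,e)$ varies by at most $H$ on $\X$. It is also $\mu$-strongly convex. Both properties pass to $\mathcal Bh$.

Choose $\gamma\in[1/2,1)$ with $(1-\gamma)H\le\varepsilon$. Then $\gamma\mathcal B$ is a contraction of $\mathcal C$, and its fixed point $h$ is $(\mu/2)$-strongly convex. The difference $\mathcal Bh-h=(1-\gamma)\mathcal Bh$ varies by at most $\varepsilon$ in $m$. Subtracting $\inf_mh(m,e)$ from $h$ puts its values in $[0,H]$ and changes $\mathcal Bh-h$ only by a function of $e$. Take for $c(e)$ the value of $\mathcal Bh-h$ at a fixed $m$. This proves \eqref{bell}.

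Let $\xi(\lambda,e)$ minimize $h(m,e)-\lambda^\top m$ over $\M$. Then $F=y-\xi$ is bounded by $D$ and is $\varepsilon$-ideal. The argument for $\mathcal B_s$ is the same, on the members of $\mathcal C$ that do not depend on $e$. \qed

We now prove the main inequality. It holds on every path and uses no probabilistic assumption.

\textit{Theorem 1 (Pathwise Reduction)}: Let \textit{Assumptions 1--2} hold, and run Algorithm~\ref{alg} with any estimators $F_t$. Let $F^\circ$ $\varepsilon$-represent a function $h$. Define the virtual states $\xi_t^k=y_t^k-F^\circ(\lambda_t^k,e_t)$ for $k\in I_t$, and $\xi_t^k=z_t^k$ otherwise. Put
\[
b_t=\sum_k\omega_t^k\big[\mathcal Th(\xi_t^k+w_t,e_{t+1})-h(\xi_t^k,e_t)\big].
\]
Then, for all sequences $w_t\in\W$ and $e_t\in\mathcal E$,
\begin{equation}
\sum_{t=1}^T\ell_t\le\sum_{t=1}^{T-1}b_t+\Est_T(F^\circ)+\varepsilon T+Pr .
\label{main}
\end{equation}

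\textit{Proof}: Define the conjugate of $h$ and a storage by
\[
h^*(\lambda,e)=\sup_{m\in\M}\big[\lambda^\top m-h(m,e)\big],\qquad S_t=\sum_k\omega_t^k\big[\lambda_t^{k\top}m_t^k-h^*(\lambda_t^k,e_t)\big].
\]
Each bracket in $S_t$ lies between $-D|\lambda_t^k|$ and $H$. By \eqref{bounds},
\begin{equation}
-2H\Lambda\Gamma\le S_t\le H .
\label{stor}
\end{equation}

First consider the plan at time $t+1$. For all $x'\in\X$, $\lambda$ and $e$,
\begin{equation}
\mathcal H(x',\lambda,e)-h^*(\lambda,e)\le\mathcal Th(x',e),
\label{weak}
\end{equation}
because $\lambda^\top m-h^*(\lambda,e)\le h(m,e)$ for every feasible $m=Ax'+Bu$. Omitting the index $t+1$, strong convexity of $\mathcal H$ gives, for each price $\lambda^j$ in the plan,
\[
\ell(x,u^j,e)+\lambda^{j\top}m^j=\mathcal H(x,\lambda^j,e)\le\mathcal H(x',\lambda^j,e)+p^{j\top}(x-x')-\frac\mu2|x-x'|^2 .
\]
Subtract $h^*(\lambda^j,e)$, apply \eqref{weak} and average over $j$. Since $\ell$ is convex in $u$,
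\begin{equation}
\ell_{t+1}+S_{t+1}\le\mathcal Th(x',e_{t+1})+p_{t+1}^\top(x_{t+1}-x')-\frac\mu2|x_{t+1}-x'|^2\qquad(x'\in\X).
\label{one}
\end{equation}

Next consider the plan at time $t$. Each $\xi_t^k$ lies in $\M_r$ and satisfies \eqref{rep} at the price $\lambda_t^k$. For $k\in I_t$ this is the hypothesis. For $k\notin I_t$ it follows from \eqref{guard} and $0\le h\le H$. Thus $h(\xi_t^k,e_t)\le\lambda_t^{k\top}\xi_t^k-h^*(\lambda_t^k,e_t)+\varepsilon$, and averaging gives
\begin{equation}
\sum_k\omega_t^kh(\xi_t^k,e_t)\le S_t-\sum_k\omega_t^k\lambda_t^{k\top}(m_t^k-\xi_t^k)+\varepsilon .
\label{two}
\end{equation}

In \eqref{one} take $x'=\xi_t^k+w_t$, which lies in $\X$ by \textit{Assumption 1}. The disturbance cancels in the difference: $x_{t+1}-x'=m_t-\xi_t^k$. Average over $k$, and use \eqref{two} and $m_t=\sum_k\omega_t^km_t^k$. This yields
\begin{equation}
\ell_{t+1}+S_{t+1}-S_t\le b_t+\varepsilon+\sum_k\omega_t^k\Big[(p_{t+1}-\lambda_t^k)^\top(m_t^k-\xi_t^k)-\frac\mu2|m_t-\xi_t^k|^2\Big].
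\label{three}
\end{equation}

Write $m_t^k-\xi_t^k=(m_t^k-z_t^k)+(z_t^k-\xi_t^k)$. By \textit{Propositions 1--2}, $|p_{t+1}|\le P$. By \eqref{bal}, the first part therefore contributes at most $1/T$. The second part vanishes for $k\notin I_t$, and equals $(F^\circ-F_t)(\lambda_t^k,e_t)$ for $k\in I_t$. By \eqref{loss},
\begin{equation}
\sum_{k\in I_t}\omega_t^k\Big[(p_{t+1}-\lambda_t^k)^\top(z_t^k-\xi_t^k)-\frac\mu2|m_t-\xi_t^k|^2\Big]=L_t(F_t)-L_t(F^\circ)-\frac\mu2\sum_{k\in I_t}\omega_t^k|m_t-z_t^k|^2 .
\label{four}
\end{equation}
Dropping nonpositive terms, we obtain
\[
\ell_{t+1}+S_{t+1}-S_t\le b_t+\varepsilon+\frac1T+L_t(F_t)-L_t(F^\circ).
\]
Sum over $t=1,\dots,T-1$, and use \eqref{stor} and $\ell_1\le1$. The constant terms total at most $2+H+2H\Lambda\Gamma\le3H\Lambda\Gamma=Pr$. \qed

\textit{Theorem 2 (Global Optimality)}: Let \textit{Assumptions 1--3} hold. For any causal choice of estimators in Algorithm~\ref{alg} and any $\varepsilon$-ideal $F^\circ$,
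\begin{equation}
\Reg_T\le\E\,\Est_T(F^\circ)+3\varepsilon T+2Pr .
\label{red}
\end{equation}
By \textit{Proposition 3}, such an $F^\circ$ always exists with $\varepsilon=1/T$.

\textit{Proof}: The weights $\omega_t^k$ and the points $\xi_t^k\in\M_r$ are fixed before $(w_t,e_{t+1})$ is drawn. So \eqref{bell} gives $\E b_t\le\E c(e_t)+\varepsilon$.

Take any admissible controller and mark its variables with a prime. By the definition of $\mathcal T$,
\[
\ell'_{t+1}+h(m'_{t+1},e_{t+1})\ge\mathcal Th(m'_t+w_t,e_{t+1}).
\]
Take expectations, apply \eqref{bell} and sum over $t$. This gives
\[
\E\sum_{t=1}^T\ell'_t\ge\sum_{t=1}^{T-1}\E c(e_t)-\varepsilon T-H .
\]
The law of $(e_t)$ does not depend on the controller. Combining the two bounds with \eqref{main} and $H\le Pr$ proves \eqref{red}. \qed

It remains to bound the regression regret, which is a standard online convex problem.

\textit{Proposition 4 (Regression)}: Let \textit{Assumptions 1--2} hold. On every path and for every $\theta\in\Theta$, the recursion \eqref{update} satisfies $\Est_T(F_\theta)\le U_T$, where
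\begin{equation}
U_T=\begin{cases}3P\rho\sqrt T,&\text{if }\kappa=P\sqrt T/\rho,\\[1mm]
1+\dfrac{4P^2d}{\mu}\log(1+\mu\rho^2T),&\text{if }\mu>0\text{ and }\kappa=\rho^{-2}.\end{cases}
\label{UT}
\end{equation}

\textit{Proof}: Apply \textit{Assumption 2} at the midpoint of two points of $\Z$ whose states are at distance $D$. This gives $\mu\le8/D^2$. So each bracket in \eqref{loss}, as a function of the value of $F$ in $R\Ball$, has a gradient of norm at most
\begin{equation}
\mu\Gamma+P+\Lambda\le2P .
\label{lip}
\end{equation}
By the Cauchy--Schwarz inequality, $g_tg_t^\top\preceq4P^2Q_t$. Also $Q_t\preceq I$.

Put $\Delta_t=\theta_t-\theta$. The loss is quadratic in $\theta$ with Hessian $\mu Q_t$. The point $\theta_{t+2}$ is the projection of $\theta_t-\Sigma_t^{-1}g_t$ on $\Theta$ in the norm of $\Sigma_t$. Hence
\[
L_t(F_t)-L_t(F_\theta)=g_t^\top\Delta_t-\frac\mu2\|\Delta_t\|_{Q_t}^2\le\frac12\|\Delta_t\|_{\Sigma_{t-2}}^2-\frac12\|\Delta_{t+2}\|_{\Sigma_t}^2+\frac12g_t^\top\Sigma_t^{-1}g_t .
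\]
Summing over odd and even times gives $\Est_T(F_\theta)\le\kappa\rho^2+\frac12\sum_tg_t^\top\Sigma_t^{-1}g_t$. Each summand is at most $4P^2/\kappa$, which proves the first case. If $\mu>0$, then
\[
g_t^\top\Sigma_t^{-1}g_t\le4P^2\,\mathrm{tr}(\Sigma_t^{-1}Q_t)\le\frac{4P^2}\mu\log\frac{\det\Sigma_t}{\det\Sigma_{t-2}} .
\]
For each parity the logarithms sum to at most $d\log(1+\mu T/\kappa)$. This proves the second case. \qed

\textit{Theorem 3 (Global Convergence Rate)}: Let \textit{Assumptions 1--3} hold, and run Algorithm~\ref{alg} with an affine class and the recursion \eqref{update}. Suppose that some $\theta\in\Theta$ and some $\varepsilon$-ideal $F^\circ$ satisfy $|F_\theta(\lambda,e)-F^\circ(\lambda,e)|\le\zeta(e)$ for all $|\lambda|\le\Lambda$ and all $e$, with $\zeta$ Borel. Then the constraints hold at all times, and
\[
\Reg_T\le U_T+2Pr+3\varepsilon T+2P\sum_{t=1}^{T-1}\E\,\zeta(e_t),
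\]
with $\kappa$ and $U_T$ as in \eqref{UT}. In particular, if the class contains an ideal estimator, then $\Reg_T\le U_T+2Pr$.

\textit{Proof}: By \eqref{lip}, $L_t(F_\theta)-L_t(F^\circ)\le2P\zeta(e_t)$. Combine this with \textit{Theorem 2} and \textit{Propositions 1} and \textit{4}. \qed

The hypothesis concerns a single function, determined by the optimal value. Nothing is assumed about the policies met during learning, and the approximation error is not amplified by $d$.

\textit{Remark 1 (What is learned)}: Suppose that $\mu>0$ and that \textit{Assumption 2} also holds with $2\mu$. Then \eqref{three} gains the term $-\frac\mu2\sum_k\omega_t^k|m_t-\xi_t^k|^2$. Keeping it together with the last term of \eqref{four}, we may add
\[
\frac\mu4\,\E\sum_{t=1}^{T-1}\sum_{k\in I_t}\omega_t^k\,|F_t(\lambda_t^k,e_t)-F^\circ(\lambda_t^k,e_t)|^2
\]
to the left side of \eqref{red}. Since $\Reg_T\ge0$, the same bound controls the total squared error of the estimates at the prices used.

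We next remove the hypothesis on the class. Let $\mathcal E$ be finite, and put $N=\lceil T^{1/(n+2)}\rceil$ and $\sigma=\Lambda/N$. Let $\lambda_j$ be the nodes of the grid of spacing $\sigma$ on $[-\Lambda,\Lambda]^n$, and let $\psi_j\ge0$ be their multilinear hat functions. On this cube,
\[
\sum_j\psi_j(\lambda)=1,\qquad\sum_j\psi_j(\lambda)\lambda_j=\lambda,\qquad\sum_j\psi_j(\lambda)|\lambda_j-\lambda|^2\le\frac{n\sigma^2}4 .
\]
The \emph{grid estimator} is the affine class
\[
F_\theta(\lambda,e)=y(\lambda,e)-\sum_j\psi_j(\lambda)\theta_{j,e},\qquad\theta_{j,e}\in\M ,
\]
with $R=D$, $d=n|\mathcal E|(2N+1)^n$ and $\rho=D\sqrt d$. It is trained by \eqref{update}, using the first choice of $\kappa$ in \eqref{UT} if $\mu=0$ and the second otherwise. Put
\[
\beta_T=T^{\frac{n+1}{n+2}}\quad(\mu=0),\qquad\qquad\beta_T=T^{\frac n{n+2}}\log T\quad(\mu>0).
\]
Below, $C$ denotes constants that depend only on $n$, $|\mathcal E|$, $D$, $r$ and $\mu$.

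\textit{Lemma 1}: Every function $h$ given by \textit{Proposition 3} is $\varepsilon_N$-represented by a member of the grid class, where $\varepsilon_N=D\sqrt n\,\sigma$ if $\mu=0$ and $\varepsilon_N=n\sigma^2/\mu$ if $\mu>0$. Moreover, $U_T+\varepsilon_NT\le C\beta_T$.

\textit{Proof}: Fix $e$ and omit it. Let $\xi(\lambda)$ minimize $h(m)-\lambda^\top m$ over $\M$. Take $\theta_j=\xi(\lambda_j)$ and put $\bar\xi=\sum_j\psi_j(\lambda)\theta_j\in\M$. For $m\in\M$, convexity of $h$ and optimality of $\theta_j$ give
\begin{align*}
h(\bar\xi)-\lambda^\top\bar\xi&\le\sum_j\psi_j(\lambda)\big[h(\theta_j)-\lambda_j^\top\theta_j+(\lambda_j-\lambda)^\top\theta_j\big]\\
&\le h(m)-\lambda^\top m+\sum_j\psi_j(\lambda)(\lambda_j-\lambda)^\top(\theta_j-\xi(\lambda)).
\end{align*}
Here we used $\sum_j\psi_j(\lambda)(\lambda_j-\lambda)=0$. Always $|\theta_j-\xi(\lambda)|\le D$. If $\mu>0$, strong convexity gives $|\theta_j-\xi(\lambda)|\le2|\lambda_j-\lambda|/\mu$. In either case the last sum is at most $\varepsilon_N$. The final claim follows from \eqref{UT}, since $d\le CT^{n/(n+2)}$ and $\sigma\le\Lambda T^{-1/(n+2)}$. \qed

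\textit{Theorem 4 (Convergence for Every Law)}: Let \textit{Assumptions 1--3} hold with $\mathcal E$ finite. For every kernel $\mathcal Q$, Algorithm~\ref{alg} with the grid estimator has $\Reg_T\le C\beta_T$.

\textit{Proof}: By \textit{Proposition 3} and \textit{Lemma 1}, the class contains an $\varepsilon_N$-ideal estimator. Apply \textit{Theorem 3} with $\zeta=0$. \qed

\subsection{Robustness Guarantee of the Controller}
Aerodynamic forces can depend on the state and the input, in which case \textit{Assumption 3} fails. \textit{Proposition 1} and \textit{Theorem 1} still apply as long as $w_t\in\W$. For a bounded supply rate $s$ and given $(x_1,e_1)$, define the minimax value
\[
\mathcal V_T(s)=\inf\ \sup\ \Big[\sum_{t=1}^T\ell_t-\sum_{t=1}^{T-1}s(w_t,e_{t+1})\Big].
\]
The infimum is over deterministic admissible controllers, and the supremum is over all sequences $(w_t,e_{t+1})$ in $\W\times\mathcal E$.

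\textit{Theorem 5 (Worst-Case Optimality)}: Let \textit{Assumptions 1--2} hold with $\mathcal E$ finite. For every bounded $s$ and every sequence $(w_t,e_{t+1})$ in $\W\times\mathcal E$, the algorithm of \textit{Theorem 4} satisfies
\[
\sum_{t=1}^T\ell_t\le\sum_{t=1}^{T-1}s(w_t,e_{t+1})+\mathcal V_T(s)+C\beta_T .
\]
Neither the algorithm nor $C$ depends on $s$.

\textit{Proof}: Take $h$ and $c$ from \textit{Proposition 3} for $\mathcal B_s$, with $\varepsilon=1/T$. Then $b_t\le s(w_t,e_{t+1})+c+1/T$ on every path. \textit{Theorem 1}, \textit{Proposition 4} and \textit{Lemma 1} give
\[
\sum_{t=1}^T\ell_t\le\sum_{t=1}^{T-1}s(w_t,e_{t+1})+(T-1)c+C\beta_T .
\]
Against any deterministic admissible controller, choose $(w'_t,e'_{t+1})$ within $1/T$ of the supremum in $\mathcal B_sh(m'_t)$. Then
\[
\ell'_{t+1}+h(m'_{t+1})-s(w'_t,e'_{t+1})\ge h(m'_t)+c-2/T .
\]
Summing gives $\mathcal V_T(s)\ge(T-1)c-2-H$, and the claim follows. \qed

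For example, suppose that some deterministic admissible controller guarantees $\sum_t\ell_t\le\nu^2\sum_t|w_t|^2+c_0$ on all sequences. Then the learner guarantees this with the same gain $\nu$, up to $C\beta_T=o(T)$. This is a time-averaged bound, and we do not claim pointwise input-to-state stability.

\section{Analytical Examples}
Both examples use $n=1$, $A=0$, $B=1$, $\Z=[-4,4]\times[-1,1]$ and $\W=[-1,1]$. \textit{Assumption 1} holds with $r=2$, so $\M_r=[-3,3]$ and $H=4$. The cost depends on $x$ alone, and $V$ is its restriction to $[-2,2]$.

\subsection{The Logarithmic Rate Is Optimal}
Let $\ell=x^2/16$, so that $\mu=1/8$. Let the $e_t$ be independent and uniform on $\{1,\dots,d\}$. Let $w_t=\pm1$ have conditional mean $\theta_{e_t}$, independently of $e_{t+1}$, where $\theta\in[-1,1]^d$.

\textit{Proposition 5}: In this family, the affine class $F_\theta(\lambda,e)=\theta_e$ contains an ideal estimator. For every admissible controller that does not know $\theta$, there is a $\theta$ with
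\[
\Reg_T\ge\frac d{24}\log\Big(1+\frac{T-1}{2d}\Big).
\]

\textit{Proof}: Put $h(m,e)=(m+\theta_e)^2/16$. Then $\mathcal Th=x^2/16$ and $\mathcal Bh=h+(1-\theta_e^2)/16$. The point $y(\lambda,e)-\theta_e$ minimizes $h(m,e)-\lambda m$ over $[-2,2]-\theta_e$. This interval contains $\M$ and lies in $\M_r$, so $F_\theta$ is ideal.

The regret of any controller is $\frac1{16}\sum_{t<T}\E(u_t+\theta_{e_t})^2$. Draw $\theta$ uniformly from $[-1,1]^d$. After $k$ earlier visits to $e_t$, the expected posterior variance of $\theta_{e_t}$ is $2/(3(k+2))$, by the beta-binomial formula. The expected number of earlier visits is $(t-1)/d$. By Jensen's inequality, the average regret is at least $\frac1{24}\sum_{t<T}d/(t-1+2d)$. Comparison with an integral finishes the proof. \qed

\textit{Theorem 3} gives $O(d\log(dT))$ here, so the two bounds have the same order for $T\ge d^2$. At prices $|\lambda|\le1/4$, the labels in \eqref{loss} are exactly $w_t$. In this quadratic case the loss is thus that of ordinary least-squares disturbance estimation.

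\subsection{An Unbiased Estimator Has Linear Regret}
Now let $\ell=(x^2+\max(x,0)^2)/32$, let $\mathcal E$ be one point, and let $w_t=\pm1$ with equal probabilities. Given the exact mean $\hat w=0$, the MPC \eqref{mpc} applies $u=0$ and pays $3/64$ per step in expectation. The optimal input is $u=-1/3$, which pays $1/24$. Exact knowledge of the mean therefore has regret $(T-1)/192$. \textit{Theorem 4} gives $O(T^{1/3}\log T)$ without knowledge of the law.

\section{Conclusion}
For known linear plants with convex costs and convex constraints that are invariant with a margin, indexing a disturbance estimator by price reduces optimal stochastic control to online regression. If an affine class contains an ideal estimator, a temporal-difference recursion reaches the optimal average cost at rate $O(1/\sqrt T)$. Under strong convexity the rate is $O(d\log T/T)$. The constraints hold throughout learning.

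The regret bounds require exogenous disturbances. None of the results covers unknown $A$ and $B$ or nonconvex obstacle constraints, and the operation counts assume exact solution of the convex subproblems. Containing an ideal estimator is a condition at all prices up to $\Lambda$, so it asks for more than a class in which some estimator controls well. We do not claim that the rate of the grid estimator is optimal. It remains open whether a comparably efficient method exists when the value function itself is linear in known features.

\end{document}
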